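\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}

\title{Relational $D^2$-Sampling Beyond Point Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moseley, Pruhs, Samadian and Wang showed that $k$-means++ can be simulated exactly on an acyclic
join without computing the join. Their algorithm aggregates over axis-parallel boxes. Once the
features pass through a linear map, as they do in PCA, it is NP-hard even to decide whether a box
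is empty. We ask which kinds of centers still admit relational $D^2$-sampling.

We give an exact sampler for centers with arbitrary costs $\norm{Ax-b}^2$. It runs in polynomial
time when the centers share one matrix, so $k$-means++ survives every linear map. It runs in
$2^{O(k)}$ times polynomial time for any $k$ centers, including hyperplanes and ellipsoids. The
method replaces boxes by an explicit trigonometric polynomial that approximates the cost at every
point of the join. A second sampler handles $j$-dimensional flats in the original features with
overhead $n^{O(j)}$, where $n$ bounds the table sizes. Under the Exponential Time Hypothesis these
exponents are optimal up to constant factors. As applications we obtain relational approximation
algorithms for $k$-means after a linear map and for projective clustering.
\end{abstract}

\section{Introduction}

A relational database with tables $T_1,\dots,T_m$ describes the point set
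$J=T_1\Join\dots\Join T_m$. Each of the $d$ features is a coordinate. With $n$ rows per table,
the number $N$ of points can be as large as $n^m$. The database is \textbf{acyclic} if its tables
can be arranged in a tree so that the tables containing any one feature are connected. A
\textbf{relational algorithm} runs in polynomial time on acyclic databases, with $m$ and $d$ part
of the input.

Moseley, Pruhs, Samadian and Wang \cite{MPSW} gave a relational $O(1)$-approximation for $k$-means.
Its central step is \textbf{$D^2$-sampling}: draw $x\in J$ with probability proportional to its
squared distance from the nearest current center. They show that Voronoi cells cannot be counted,
even approximately. They sample exactly in spite of this, by approximating the cells with
axis-parallel boxes. A box is easy to handle because it can be imposed one table at a time.

This depends on the coordinates of the clustering being the columns of the database. Data is
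often projected or whitened before it is clustered. After a linear map, boxes are as hard as
Voronoi cells: asking whether the image of $\{0,1\}^d$ under $x\mapsto\ip{w,x}$ meets an interval
is Subset Sum. The same difficulty arises when a center is a line, a regression hyperplane, or a
point with its own covariance matrix.

\begin{mdframed}
\noindent\textbf{The Relational Sampling Question:} For which kinds of centers can $D^2$-sampling
be done on a join? In particular, is it possible where no algorithm can test whether a box or a
ball is empty?
\end{mdframed}

\head{Centers} A \textbf{center} is a pair $(A,b)$, where $A$ is a rational matrix with $d$ columns
and $b$ is a rational vector. Given $k$ centers, put
\[
 L(x)=\min_{(A,b)}\norm{Ax-b}_2^2,\qquad Y=\sum_{x\in J}L(x).
\]
The \textbf{$D^2$-distribution} gives $x$ probability $L(x)/Y$. Centers with the same matrix form
a \textbf{group}. If the groups have sizes $k_1,\dots,k_q$, we write
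\[
 K=\prod_{g=1}^q(k_g+1)\le 2^k .
\]
Clustering after a linear map is the case $q=1$, where $K=k+1$. A \textbf{weighted flat} is a center
with cost $\rho^2\dist(x,F)^2$, for an affine subspace $F$ and a rational weight $\rho>0$. Here $A$
is $\rho$ times an orthogonal projection. Throughout, $I$ is the bit length of the input, and $J$ is
nonempty. We scale the data to be integral.

\head{Overview of Results} Our main result applies to all centers.

\begin{theorem}\label{thm:main}
Given an acyclic database and $k$ centers, one can decide whether $Y=0$, and otherwise draw an exact
sample from the $D^2$-distribution, in expected time $K^{O(1)}\poly(I)$. With a further factor
$O(\epsilon^{-2}\log(1/\delta))$ in the time, one can estimate $Y$ within $1\pm\epsilon$ with
probability $1-\delta$.
\end{theorem}

The bound does not depend on the ranks or the condition numbers of the matrices. It is polynomial
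for any constant number of groups, and for $k=O(\log I)$ unrelated centers. For example, the loss
$\sum_x\min_l(x_d-\ip{w_l,(x_1,\dots,x_{d-1})})^2$ of a mixture of $O(\log I)$ linear regressions
can be estimated in polynomial time. Flats of low dimension can be handled for all $k$.

\begin{theorem}\label{thm:flats}
If all centers are weighted flats of dimension at most $j$, the same tasks take expected time
$n^{O(j)}\poly(I)$. This remains true if $L$ is replaced by $\min\{\tau,L\}$ for a given rational
$\tau>0$.
\end{theorem}

Neither exponent can be avoided. Say that an algorithm \textbf{weakly solves} an instance if it
estimates $Y$ within a factor $2$ with probability $2/3$, or if it samples within total variation
distance $1/4$ of the $D^2$-distribution.

\begin{theorem}\label{thm:hard}
Weak solving is NP-hard, under randomized reductions, for each of the following:
\begin{enumerate}
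\item[A.] weighted points on a line, after a linear map of the features;
\item[B.] unweighted lines in the plane, after a linear map of the features;
\item[C.] unweighted hyperplanes in the original features.
\end{enumerate}
Under the randomized Exponential Time Hypothesis (ETH) there is a $\delta>0$ such that, for every
constant $c$, the following running times are impossible: $K^{\delta}I^c$ in case A,
$2^{\delta k}I^c$ in case B, and $2^{\delta k}n^{\delta j}I^c$ in case C with hyperplanes of
dimension $j$. Case A is hard both for groups of size three and for a sufficiently large constant
number of groups.
\end{theorem}

Table~\ref{tab:summary} collects these bounds. Weights are harmless in the original features, and a
linear map is harmless without weights, but the two together are intractable.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Centers & Original features & After a linear map\\\hline
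Points & polynomial \cite{MPSW} & polynomial\\
Weighted points & polynomial & $2^{\Theta(k)}$\\
Lines & polynomial & $2^{\Theta(k)}$\\
Flats of dimension $j$ & $\min\{2^k,n^j\}^{\Theta(1)}$ & $2^{\Theta(k)}$ for $j\ge1$\\
Arbitrary $(A,b)$ & $2^{\Theta(k)}$ & $2^{\Theta(k)}$\\\hline
\end{tabular}
\caption{The complexity of $D^2$-sampling, up to polynomial factors. Lower bounds assume ETH.}
\label{tab:summary}
\end{table}

The samplers lead to clustering algorithms. In the next theorem $k$ is given in unary. In
\textbf{projective clustering} we seek $k$ flats of dimension at most $j$ that minimize $Y$.

\begin{theorem}\label{thm:cluster}
On acyclic databases, the following can be computed in expected polynomial time, with high
probability.
\begin{enumerate}
\item[A.] For any rational matrix $A$, an $O(1)$-approximate $k$-means solution for the multiset
$\{Ax:x\in J\}$.
\item[B.] For any fixed $j$, a set of $O(k\log (2N))$ flats of dimension at most $j$ whose cost is
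at most $4(j+2)^2$ times that of the best $k$ such flats.
\end{enumerate}
\end{theorem}

Part B needs some extra flats unless NP has efficient randomized algorithms, because covering an
explicit planar point set by $k$ lines is NP-hard \cite{MT}. We do not claim that their number is
optimal.

\head{Overview of Techniques} As in \cite{MPSW}, we find an easy function that stays close to $L$ at
every point, and we correct the difference by rejection sampling. The new ingredient is the easy
function. A character $x\mapsto\exp(2\pi i\ip{\omega,x})$ is a product over the features for every
direction $\omega$, so it can be summed over a join. No short sum of characters can single out the
points \emph{near} a center, since that would solve Subset Sum. But $D^2$-sampling only has to
suppress those points. A periodic function that vanishes at the centers does this. It also vanishes
in unwanted places, and we repair that by adding up many frequencies.

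Two points need care. The naive product over the centers has exponentially many terms, even within
one group. We avoid this by giving a whole group a single frequency and using Fej\'er kernels. Also,
exact sampling needs a guarantee at every point of $J$, which we cannot check. We therefore choose
the frequencies deterministically.

\head{Paper Organization} Section~\ref{sec:warm} illustrates the method on two hyperplanes and proves
Theorem~\ref{thm:hard}. Section~\ref{sec:back} covers earlier work and the rejection step.
Sections~\ref{sec:fourier}, \ref{sec:flats} and \ref{sec:cluster} prove Theorems~\ref{thm:main},
\ref{thm:flats} and \ref{thm:cluster}.

\section{Warm-up: Two Hyperplanes}\label{sec:warm}

The following example is only for intuition. Let $L(x)=\min\{u(x)^2,v(x)^2\}$ for integer affine
forms $u$ and $v$. Fix a scale $r$, and draw independent centered Gaussians $\omega,\omega'$ of
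variance $r^{-2}$. Then
\[
 \E\big[r^2(1-\cos\omega u)(1-\cos\omega'v)\big]
 =r^2\big(1-e^{-u^2/2r^2}\big)\big(1-e^{-v^2/2r^2}\big).
\]
The right side is at most $L/2$ for every $r$. It is $\Omega(L)$ when $r$ is within a factor $2$ of
$\sqrt L$. Only polynomially many powers of two are relevant, so the sum over them is within a
polynomial factor of $L$. For fixed frequencies, each summand is a nonnegative combination of
magnitude at most $4r^2$ that expands into nine characters. We can therefore sum it over $J$ without
learning which hyperplane is nearer to any point.

\subsection{Hardness of Sampling}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from 1-in-3-SAT with $r\ge2$ clauses and at most $3r$ variables. This problem is NP-hard
\cite{Sch}. By sparsification \cite{IPZ} and the linear-size reduction from 3-SAT, ETH gives a
$\delta_0>0$ such that it cannot be solved in time $2^{\delta_0r}$.

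\head{Weighted Points} Give each variable a one-column table with rows $0$ and $1$, so that $J$ is
the set of assignments $z$. For each clause take the number of true literals minus one. This is an
affine form in $z$ with values in $\{-1,0,1,2\}$. Split the clauses into blocks of sizes
$h_1,\dots,h_q$, and let $f_{g,0},\dots,f_{g,h_g-1}$ be the forms of block $g$. Put $W=2^{6r}$ and
\[
 y_g(z)=\sum_{i<h_g}4^if_{g,i}(z),\qquad y(z)=\sum_{g=1}^qW^gy_g(z).
\]
Let $D_g$ be the set of sums $\sum_{i<h_g}4^ia_i$ with $a_i\in\{-1,0,1,2\}$. The four digits are
distinct modulo $4$, so these $4^{h_g}$ sums are distinct. In particular $y_g(z)=0$ exactly when
block $g$ is satisfied. All the sums have absolute value below $4^r$.

For each $g$ and each nonzero $a\in D_g$, create a center with cost
\[
 \rho_g^2\,\big(y(z)-aW^g\big)^2,\qquad \rho_g=W^{1-g}.
\]
These are weighted points on a line. They form $q$ groups, and $K=4^r$.

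If $z$ is a solution, then $y(z)=0$ and $L(z)\ge W^2=2^{12r}$. Otherwise take the largest $g$ with
$y_g(z)\ne0$, and let $a=y_g(z)$. Then $|y(z)-aW^g|\le2\cdot4^rW^{g-1}$, so $L(z)\le4\cdot16^r$.
In particular $y(z)\neq0$. The non-solutions thus have total cost at most $2^{7r+2}$.

A single solution costs more than $8$ times this total, even if its cost is divided by $3r+1$. So a
factor-$2$ estimate of $Y$ decides the formula. If there is a solution, an approximate sample has
$y=0$ with probability at least $8/9-1/4>1/2$, which also decides the formula.

With all $h_g=1$ we have groups of size three, $k=3r$ and $I=\poly(r)$. With a constant number $q$ of
nearly equal blocks we have $I\le4^{r/q}\poly(r)$. Take $\delta=\delta_0/12$, and take $q$ large in
terms of $c$. In both cases $K^\delta I^c$ is below $2^{\delta_0r}$ for large $r$.

\head{Lines} Let all $h_g=1$ and map $z$ to $(y(z),0)\in\mathbb R^2$. The constant term of $y$ can be
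absorbed by translating the centers. Replace center $(g,a)$ by the line of slope $\rho_g$ through
$(aW^g,0)$. This divides its cost by $1+\rho_g^2\le2$, so the argument above applies.

\head{Hyperplanes} Again let all $h_g=1$. Split the variables into $j\le3r$ nearly equal parts, and
write $y=u_1+\dots+u_j$, where $u_i$ depends only on part $i$. Create a one-column table listing the
values of each $u_i$, and one more table with the single value $u_0=0$. Replace center $(g,a)$ by the
$j$-dimensional hyperplane
\[
 u_0=\rho_g\,(u_1+\dots+u_j-aW^g).
\]
This divides its cost by $1+j\rho_g^2\le3r+1$. The join has at most $2^{3r}$ points, each coming from
an assignment, so the argument applies once more. One variable per table gives NP-hardness. For
constant $j$ we have $n\le2^{\lceil3r/j\rceil}$ and
$2^{\delta k}n^{\delta j}I^c\le2^{6\delta r+3cr/j}\poly(r)$. This contradicts ETH when $j$ is large.
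\end{proof}

The hardness in case B comes from small nonzero distances. Deciding whether $Y=0$ is easy there. Let
$P$ be the product of the equations of the $k$ lines. Then $\sum_xP(Ax)^2$ is a combination of
$O(k^2)$ moments of the planar image. These moments are given by one SumProd query, defined below,
over bivariate power series truncated at degree $2k$.

\section{Related Work and Background}\label{sec:back}

\head{Relational Clustering} The closest work is \cite{MPSW}. Its boxes approximate $L$ within
$O(k^2d)$ for point centers, and we take from it the plan of combining a pointwise approximation with
rejection sampling. Curtin et al.\ \cite{Rk} gave an earlier algorithm for $k$-means. Chen et al.\
\cite{CYHD} built relational coresets with additive error. Esmailpour and Sintos \cite{ES1,ES2}
obtained better ratios and running times for point centers when the number of features is constant.
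Their algorithms also query boxes in the original features. A single center requires only second
moments, as in relational regression \cite{sparse}. Abo Khamis et al.\ \cite{AIMPS} showed that
aggregates under one additive inequality can be approximated, while two inequalities make
approximation NP-hard. We know of no earlier relational $D^2$-sampler for general linear maps or for
flats.

\head{Projective Clustering} For explicit point sets there are approximation schemes for fixed $k$
and $j$ \cite{DRVW} and bicriteria algorithms \cite{FFSS}. Our proof of Theorem~\ref{thm:cluster}B
adapts the idea of \cite{FFSS} that some flat spanned by data points serves every point nearly as
well as a given flat. The nested scales in our hardness proof resemble Har-Peled's exponential lower
bound on coresets for weighted centers on a line \cite{HP}.

\head{Fourier Methods} Random characters are a standard way to approximate kernels \cite{RR}. That
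approximation has additive error, whereas we need relative error at every point. Our frequencies form
a small-bias set \cite{NN}. We build it by derandomized squaring \cite{RV,CMR} and combine groups by
expander walks \cite{AKS}. These tools are known; we include the short proofs of the forms we need.

\head{Building Blocks} A \textbf{product function} is a function $\prod_if_i(x_i)$ with complex
factors of absolute value at most $1$. Characters and indicators of boxes are examples. Summing a
product over $J$ is a \textbf{SumProd query}, which takes polynomially many semiring operations on
an acyclic database \cite{FAQ}. We access the join only through such queries. Our results therefore
extend to cyclic databases, given a decomposition of fractional hypertree width $w$, with an extra
factor $n^w$.

Multiplying all centers, and $\tau$ if present, by suitable common denominators only rescales $L$.
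We may thus assume that all $A$ and $b$ are integral and that $L$ is integer-valued.

\begin{definition}
A \textbf{$G$-proxy of size $S$} is a function $R$ with $L\le R\le GL$ on $J$, given as a linear
combination of $S\le2^{\poly(I)}$ product functions. Its coefficients must have magnitude at most
$2^{\poly(I)}$. Each coefficient and each value of a factor must be computable to $t$ bits in time
$\poly(I,t)$.
\end{definition}

\begin{lemma}\label{lem:reject}
Given a $G$-proxy of size $S$, with $G\ge1$, one can decide whether $Y=0$ in time $S\poly(I)$. If
$Y>0$, an exact sample takes expected time $GS\poly(I)$. Estimating $Y$ within $1\pm\epsilon$ with
probability $1-\delta$ takes a further factor $O(\epsilon^{-2}\log(1/\delta))$.
\end{lemma}

\begin{proof}
For a prefix $p$ of feature values, let $J_p$ be the set of points that begin with $p$. Put
$F(p)=\sum_{x\in J_p}(R(x)+1/N)$. One query computes $|J_p|$, and $F(p)\ge1/N$ when $J_p$ is
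nonempty. Round the coefficients and factors of $R$ to $\poly(I)$ bits. Then $S$ more queries give a
rational $\widetilde F(p)\in(1\pm\frac1{10d})F(p)$.

If $Y=0$ then $F(\emptyset)=1$. Otherwise $Y\ge1$ and $F(\emptyset)\ge2$. So $\widetilde F(\emptyset)$
decides which case holds.

Suppose $Y\ge1$. Generate $x$ one feature at a time, choosing among the at most $n$ nonempty
extensions with probabilities proportional to $\widetilde F$. The probability $Q(x)$ of the outcome
is a rational number that we know exactly. With $Z=2\widetilde F(\emptyset)$,
\[
 Q(x)\ \ge\ \Big(1-\frac1{5d}\Big)^d\,\frac{R(x)}{F(\emptyset)}\ \ge\ \frac{L(x)}{Z}.
\]
Accept $x$ with probability $L(x)/(ZQ(x))$. One trial then outputs $x$ with probability exactly
$L(x)/Z$. It succeeds with probability $Y/Z$, and $Z\le2.2(GY+1)\le5GY$. Repeating until success
gives the sample. By a Chernoff bound, the success frequency in $O(G\epsilon^{-2}\log(1/\delta))$
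trials estimates $Y/Z$.
\end{proof}

We use the following standard fact \cite{HLW,Gol}. For all $V$ and $0<\lambda\le1/4$, one can build
in time $\poly(V/\lambda)$ a regular multigraph on $V$ vertices, of degree $\lambda^{-O(1)}$, whose
nontrivial normalized eigenvalues have absolute value at most $\lambda$. We call it a
\textbf{$\lambda$-expander}.

\section{Sampling for Arbitrary Centers}\label{sec:fourier}

Write $e(\theta)=\exp(2\pi i\theta)$. Pad the centers with zero rows so that every matrix has $D$
rows. Choose an integer $B=\poly(I)$ with $\norm{Ax-b}_\infty\le2^B$ for all centers and all $x\in J$.
Group $g$ has matrix $A_g$ and a set $C_g$ of $k_g$ vectors. Let
$L_g(x)=\min_{b\in C_g}\norm{A_gx-b}_2^2$.

\subsection{Frequency Construction}

The frequencies must be small, so that they barely notice short vectors. They must also cancel on
every long vector, however long it is.

\begin{lemma}\label{lem:bias}
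Given $p\ge1$ and $0<\eta<1/2$, one can construct in time $\poly(p/\eta)$ a multiset
$\Gamma\subset\mathbb Z^p$ such that $|\Gamma|$ and $\max_{\gamma\in\Gamma}\norm\gamma_1$ are at most
$\poly(p/\eta)$, and
\[
 \big|\E_{\gamma\in\Gamma}\,e(\ip{\gamma,\theta})\big|\le\eta
\]
for every $\theta\in\mathbb R^p$ that has a coordinate with $1/4\le|\theta_i|\le1/2$.
\end{lemma}

\begin{proof}
Call the absolute value above the bias. Let $\Gamma_0$ consist of the $p$ unit vectors and $p$
copies of $0$. Since $|1+e(\theta_i)|\le\sqrt2$, its bias is at most $\beta_0=1-1/(4p)$.

Suppose $\Gamma_t$ has bias at most $\beta_t$. Place a $\lambda$-expander on $\Gamma_t$ with
$\lambda=\beta_t^2/4$. Let $\Gamma_{t+1}$ contain $\gamma+\gamma'$ for every directed edge
$(\gamma,\gamma')$. Write $e(\ip{\gamma,\theta})=\mu+f(\gamma)$, where $f$ has mean zero. Then
$\E|f|^2=1-|\mu|^2$. The mean over $\Gamma_{t+1}$ is $\mu^2+\E f(\gamma)f(\gamma')$, so the new bias
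is at most
\[
 |\mu|^2+\lambda(1-|\mu|^2)\ \le\ \beta_t^2\Big(1+\frac{1-\beta_t^2}{4}\Big)\ \le\ \beta_t^{3/2}
 =:\beta_{t+1}.
\]
The last inequality is $1+(1-u)/4\le u^{-1/4}$ with $u=\beta_t^2$.

Stop when $\beta_t\le\eta$, which takes $O(\log(p\log(1/\eta))+1)$ rounds. Each round at most doubles
the norms and multiplies the size by $(4/\beta_t^2)^{O(1)}$. The product of the numbers $1/\beta_t$
over the rounds performed is at most $\eta^{-(1+2/3+4/9+\cdots)}=\eta^{-3}$. Both bounds follow.
\end{proof}

Apply the lemma with $\eta=1/(20k)$ and $p=DH$, where $H=B+\lceil\log_2(20k)\rceil+1$. Index the
coordinates of $\gamma\in\Gamma$ by pairs $(i,h)\in[D]\times[H]$. For a scale $s\in\{0,\dots,B\}$,
define $\omega_{s,\gamma}\in\mathbb Q^D$ by
\[
 (\omega_{s,\gamma})_i=\sum_{h=1}^H\gamma_{i,h}\,2^{-s-h}.
\]

\begin{lemma}\label{lem:freq}
We have $\norm{\omega_{s,\gamma}}_2\le2^{-s}\poly(I)$. If $2^s\le\norm v_\infty\le2^B$ and $t$ is an
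integer with $1\le|t|\le20k$, then $|\E_{\gamma}\,e(t\ip{\omega_{s,\gamma},v})|\le1/(20k)$.
\end{lemma}

\begin{proof}
The first claim follows from the bound on $\norm\gamma_1$. For the second, write
$t\ip{\omega_{s,\gamma},v}=\ip{\gamma,\theta}$ with $\theta_{i,h}=tv_i2^{-s-h}$. Take a largest
coordinate $v_i$ in absolute value. The number $z=|tv_i|2^{-s}$ lies in $[1,20k\cdot2^B]$. Hence
$h=\lceil\log_2(2z)\rceil$ lies in $[H]$ and gives $1/4\le|\theta_{i,h}|\le1/2$. Now apply
Lemma~\ref{lem:bias}.
\end{proof}

\subsection{Filtering One Group}

The normalized Fej\'er kernel is
\[
 \Phi_T(\theta)=\Big|\frac1T\sum_{t=0}^{T-1}e(t\theta)\Big|^2
 =\sum_{|t|<T}\frac{T-|t|}{T^2}\,e(t\theta).
\]
It takes values in $[0,1]$. Its coefficients are nonnegative and sum to $1$, and the constant
coefficient is $1/T$. From $1-\cos u\le u^2/2$ we get $1-\Phi_T(\theta)\le20T^2\theta^2$. Define the
\textbf{filter}
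\[
 \phi_{g,s,\gamma}(x)=\prod_{b\in C_g}\Big(1-\Phi_{20k_g}\big(\ip{\omega_{s,\gamma},A_gx-b}\big)\Big).
\]

\begin{lemma}\label{lem:filter}
There is a $\Lambda=\poly(I)$ such that the following hold for all $x\in J$.
\begin{enumerate}
\item[A.] The filter is a linear combination of at most $40k_g^2$ characters, with coefficients of
absolute value at most $1$.
\item[B.] $0\le\phi_{g,s,\gamma}(x)\le\min\{1,\ \Lambda4^{-s}L_g(x)\}$.
\item[C.] If $\norm{A_gx-b}_\infty\ge2^s$ for all $b\in C_g$, then $\phi_{g,s,\gamma}(x)\ge1/2$ for at
least $4/5$ of all $\gamma\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every factor is a trigonometric polynomial of degree less than $20k_g$ in the same variable
$\ip{\omega_{s,\gamma},A_gx}$. The product therefore has degree less than $20k_g^2$. It is bounded
by $1$, and hence so are its coefficients. This proves A.

For B, all factors lie in $[0,1]$. The factor of the nearest $b$ is at most
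$20(20k)^2\norm{\omega_{s,\gamma}}_2^2L_g(x)$.

For C, let $\Sigma$ be the sum of the $k_g$ kernel values, so that $\phi_{g,s,\gamma}(x)\ge1-\Sigma$.
Applying Lemma~\ref{lem:freq} to each nonconstant term of each kernel gives
\[
 \E_\gamma\Sigma\le k_g\Big(\frac1{20k_g}+\frac1{20k}\Big)\le\frac1{10}.
\]
By Markov's inequality, $\Sigma>1/2$ for at most $1/5$ of all $\gamma$.
\end{proof}

\subsection{Combining the Groups}

Trying every tuple of frequencies would cost $|\Gamma|^q=I^{\Theta(q)}$. We use walks instead. Place
a $\frac14$-expander on $\Gamma$, and let $\mathcal W$ be the set of its walks
$(\gamma_1,\dots,\gamma_q)$. Then $|\mathcal W|\le2^{O(q)}\poly(I)$.

\begin{lemma}\label{lem:walk}
If $G_1,\dots,G_q\subseteq\Gamma$ each have density at least $4/5$, then some walk has
$\gamma_g\in G_g$ for all $g$.
\end{lemma}

\begin{proof}
We show by induction that the endpoints of the valid walks through $G_1,\dots,G_g$ have density
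$\sigma\ge1/2$. This holds for $g=1$. Let $\nu$ be the density of the vertices adjacent to none of
these endpoints. The expander mixing lemma gives $\sigma\nu\le\frac14\sqrt{\sigma\nu}$, so
$\nu\le1/8$. The next density is at least $4/5-1/8\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that
\[
 R(x)=D\,2^{q+2}\sum_{s=0}^B4^s\sum_{(\gamma_1,\dots,\gamma_q)\in\mathcal W}\ \prod_{g=1}^q
 \phi_{g,s,\gamma_g}(x)
\]
is a $2^{O(q)}\poly(I)$-proxy of size $K^{O(1)}\poly(I)$. Since $2^q\le K$, the theorem then follows
from Lemma~\ref{lem:reject}.

For the upper bound, take a group with $L_g(x)=L(x)$. By Lemma~\ref{lem:filter}B, each product is
at most $\Lambda4^{-s}L(x)$. Hence $R(x)\le D\,2^{q+2}(B+1)|\mathcal W|\Lambda\cdot L(x)$.

For the lower bound, all terms are nonnegative, so we may assume $L(x)>0$. Let $a$ be the minimum of
$\norm{Ax-b}_\infty$ over all centers. It is a positive integer. Put $s=\lfloor\log_2a\rfloor$, so
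that $L(x)\le Da^2\le D4^{s+1}$. The hypothesis of Lemma~\ref{lem:filter}C holds for every group. By
Lemma~\ref{lem:walk}, some walk makes every filter at least $1/2$. That walk alone contributes at
least $D\,2^{q+2}4^s2^{-q}\ge L(x)$.

Finally, a product of characters is a character. So $R$ expands into at most
$(B+1)|\mathcal W|\prod_g40k_g^2=K^{O(1)}\poly(I)$ product functions. All frequencies are rational.
Each filter can be expanded to any precision by multiplying $k_g$ univariate polynomials, and each
coefficient of $R$ is a known multiple of a product of $q$ filter coefficients.
\end{proof}

\section{Sampling for Low-Dimensional Flats}\label{sec:flats}

In the original features we have more to work with: feature $i$ takes its values in a known set
$V_i$ of size at most $n$. We use this twice, first to replace flats by points and then to handle
weights. Let $L_0$ be the cost of the weighted flats, and let $L=\min\{\tau,L_0\}$, where $\tau$ may
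be infinite.

\begin{lemma}\label{lem:points}
Given a flat $F$ of dimension at most $j$, one can compute a set $P\subseteq F$ of at most $n^j$
points such that $\min_{p\in P}\norm{x-p}_\infty\le(2j+1)\dist(x,F)$ for all $x\in J$.
\end{lemma}

\begin{proof}
Let the columns of an integer matrix $U$ be a basis of the direction space of $F$. Choose a set $S$
of rows for which the square matrix $U_S$ is invertible. While some entry of $UU_S^{-1}$ exceeds $2$
in absolute value, exchange the corresponding two rows. By Cramer's rule this more than doubles
$|\det U_S|$, so the process ends after polynomially many steps.

Let $P$ consist of the points $p\in F$ with $p_i\in V_i$ for all $i\in S$. Given $x\in J$, let $y$ be
its projection onto $F$, and let $p\in P$ agree with $x$ on $S$. Then $p-y=UU_S^{-1}(x-y)_S$, so
$\norm{p-y}_\infty\le2j\norm{x-y}_\infty$. The triangle inequality finishes the proof.
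\end{proof}

Apply the lemma to every flat, and give each point the weight $\rho$ of its flat. Define
$M(x)=\min_{(p,\rho)}\rho\norm{x-p}_\infty$. Then
\begin{equation}\label{eq:M}
 L_0(x)/d\ \le\ M(x)^2\ \le\ (2j+1)^2L_0(x)\qquad\text{for all }x\in J.
\end{equation}

\begin{lemma}\label{lem:cells}
For every rational $t>0$ one can compute at most $kn^j$ disjoint boxes in the grid $\prod_iV_i$
whose union $U_t$ satisfies, for all $x\in J$,
\[
 M(x)\le t\ \Longrightarrow\ x\in U_t\ \Longrightarrow\ M(x)\le2nt .
\]
\end{lemma}

\begin{proof}
For $r>0$, sort each $V_i$ and cut it at every gap longer than $2r$. An \textbf{$r$-cell} is a
product of one piece from each feature. Its $\ell_\infty$-diameter is at most $2(n-1)r$. Decreasing
$r$ refines the partition. Thus any two cells, for any two radii, are disjoint or nested.

The grid points within $\ell_\infty$-distance $r$ of a point $p$ lie in a single $r$-cell. If there
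are any, then the whole cell is within distance $2nr$ of $p$. For each weighted point $(p,\rho)$
take this cell, if it exists, with $r=t/\rho$. Keep one copy of each maximal cell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flats}]
Since $L_0$ is integer-valued, \eqref{eq:M} shows that the nonzero values of $M$ lie in
$[d^{-1/2},2^{\poly(I)}]$. Let $t$ range over the powers of two in $[1/(4nd),2^{\poly(I)}]$, and put
\[
 R(x)=16n^2d\sum_t\min\{\tau,t^2\}\cdot\mathbf 1[x\notin U_t].
\]
Each indicator is $1$ minus a sum of box indicators, so $R$ has size $n^j\poly(I)$.

A nonzero term of the sum has $t<M(x)$. By \eqref{eq:M} it is at most $(2j+1)^2L(x)$. Hence
$R\le\poly(I)\cdot L$. If $L(x)>0$, choose $t$ with $M(x)/(4n)\le t<M(x)/(2n)$. Then $x\notin U_t$,
and this term is at least $L(x)/(16n^2d)$. So $R$ is a $\poly(I)$-proxy, and
Lemma~\ref{lem:reject} applies.
\end{proof}

\section{From Sampling to Clustering}\label{sec:cluster}

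Neither algorithm in this section computes the size of a cluster. All estimates are made with
exponentially small failure probability, and we assume below that they succeed.

\subsection{$k$-means After a Linear Map}

Theorem~\ref{thm:main} with one group simulates $k$-means++ \cite{AV} on $\{Ax:x\in J\}$ exactly. To
reach a constant ratio we use the following result.

\begin{lemma}[Lattanzi and Sohler \cite{LS}]\label{lem:swap}
There are constants $\alpha>1$ and $c\in(0,1)$ with the following property. Suppose $k$ centers have
cost more than $\alpha\cdot\opt$. Then, with probability at least $c$, a $D^2$-sampled point can be
exchanged for one of the centers so that the cost is multiplied by at most $1-c/k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}A]
Scale $A$ to be integral and start with the $k$-means++ centers. Stop if the cost is ever zero. In
each round, draw one $D^2$-sample. Estimate the current cost and the cost of each of the $k$
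exchanges within $1\pm c/(10k)$. Make an exchange if its estimate is at most $1-c/(2k)$ times the
current estimate.

Any exchange that we make multiplies the true cost by at most $1-c/(4k)$. Any exchange promised by
Lemma~\ref{lem:swap} passes the test. The cost is always an integer, and initially it is at most
$2^{\poly(I)}$. So after $\poly(I)$ rounds it is at most $\alpha\cdot\opt$ with high probability.
\end{proof}

\subsection{Projective Clustering}

A statement of the following kind, with a factor exponential in $j$, appears in \cite{FFSS}. Our
proof uses a barycentric spanner \cite{AK}.

\begin{lemma}\label{lem:span}
Let $X$ be a nonempty finite set and $F^*$ a flat of dimension at most $j$. Some flat $F$ spanned by
at most $j+1$ points of $X$ satisfies $\dist(x,F)\le(j+2)\dist(x,F^*)$ for all $x\in X$.
\end{lemma}

\begin{proof}
Let $\pi$ be the projection onto $F^*$, and put $\xi(x)=\dist(x,F^*)+\eta$ for some $\eta>0$. The
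vectors $v_x=(1,\pi(x))/\xi(x)$ span a space of dimension at most $j+1$. Among them choose a basis
$v_{x_1},v_{x_2},\dots$ of maximum volume. By Cramer's rule, $v_x=\sum_ia_iv_{x_i}$ with $|a_i|\le1$.

Put $b_i=a_i\xi(x)/\xi(x_i)$. Then $\sum_ib_i=1$ and $\sum_ib_i\pi(x_i)=\pi(x)$. Therefore
\[
 \Big\lVert x-\sum_ib_ix_i\Big\rVert_2\ \le\ \xi(x)+\sum_i|b_i|\,\xi(x_i)\ \le\ (j+2)\,\xi(x).
\]
Now let $\eta\to0$. There are only finitely many choices of basis points, so one choice recurs.
\end{proof}

\head{Algorithm Description} Fix $\tau>0$ and start with no flats. Let $L(x)$ be the minimum of
$\tau$ and the squared distance from $x$ to the flats chosen so far. Initially $L=\tau$ and
$Y=N\tau$. Repeat the following $\lceil4k\ln(2N)\rceil$ times, stopping early if $Y=0$.
\begin{itemize}
\item Draw $\sigma=\poly(I)$ independent points with probability $L(x)/Y$, using
Theorem~\ref{thm:flats}.
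\item For each flat $F$ spanned by at most $j+1$ of these points, compute the sample mean of
\[
 g_F(x)=\max\{0,\ 1-\dist(x,F)^2/L(x)\}.
\]
\item Add the flat with the largest sample mean.
\end{itemize}
For fixed $j$ this takes expected polynomial time. Note that adding $F$ multiplies $Y$ by exactly
$1-\E g_F$, where the expectation is over the current sampling distribution.

\begin{proof}[Proof of Theorem~\ref{thm:cluster}B]
Put $\alpha=(j+2)^2$. Let $L^*(x)$ be the cost of $x$ in an optimal solution, and let
$h(x)=\max\{0,1-\alpha L^*(x)/L(x)\}$. Consider a round that begins with $Y\ge2\alpha\,\opt$. Then
$\E h\ge1-\alpha\,\opt/Y\ge1/2$.

At most $N^{j+1}$ flats are spanned by $j+1$ or fewer points of $J$. The functions $g_F$ and $h$ take
values in $[0,1]$. By Hoeffding's inequality and a union bound, a polynomial $\sigma$ makes all their
sample means accurate to within $1/(10k)$ with high probability.

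Split the sample according to the optimal clusters, and apply Lemma~\ref{lem:span} to each nonempty
part. This gives at most $k$ candidate flats with $\sum_Fg_F\ge h$ at every sample point. The sample
mean of $h$ is at least $2/5$, so some candidate has sample mean at least $2/(5k)$. The chosen flat
therefore has $\E g_F\ge3/(10k)$.

The value $Y$ never increases. It falls by a factor $1-3/(10k)$ in each round until it drops below
$2\alpha\,\opt$. So at the end
\[
 Y\le\max\{2\alpha\,\opt,\ \tau/2\}.
\]
If $\tau>2\alpha\,\opt$, this is less than $\tau$. No point is then truncated, and $Y$ is the true
cost of the chosen flats.

It remains to choose $\tau$. The squared distance from a point of $J$ to a flat spanned by points of
$J$ is a ratio of integer Gram determinants. So it is either zero or at least a computable power of
two $\tau_0=2^{-\poly(I)}$. Run the algorithm for every power of two from $\tau_0$ to $2^{\poly(I)}$.
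If $\tau_0>2\alpha\,\opt$, the run with $\tau_0$ has cost below $\tau_0$, and hence cost zero.
Otherwise some run has $2\alpha\,\opt<\tau\le4\alpha\,\opt$, and its cost is at most $2\alpha\,\opt$.
Estimate the cost of every run within $1\pm1/3$ and return the best. This loses at most a further
factor $2$.
\end{proof}

\end{document}
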